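# Selection-Free Spectral Sparsification of Regular Bipartite Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

An expander can be sparsified by splitting its edges into matchings and carefully selecting a few of them. We ask whether the split can be made so that every selection works. Let $G$ be a connected simple $d$-regular bipartite graph with $n$ vertices on each side, and let $\tau$ be the uniform mixing time of its random walk. We partition $G$ into perfect matchings $M_1,\dots,M_d$ such that
$$\Big\|\sum_i c_i\big(A_{M_i}-A_G/d\big)\Big\|\le\tau^{O(1)}\|c\|_2\qquad\text{for every }c\in\mathbb R^d.$$
Consequently, **every** set of $k\ge\tau^{O(1)}\varepsilon^{-2}$ of the matchings, with weight $d/k$, is a $(1\pm\varepsilon)$-spectral sparsifier. The degree is arbitrary, and conductance $\phi$ gives $\tau=O(\phi^{-2}\log(2n/d))$. When $\tau$ is bounded, the number of matchings is optimal up to a constant factor.

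The construction is randomized and has two ingredients. The first is a random perfect matching of an expander that satisfies Bernstein's inequality with relative bias polynomially smaller than the inverse square root of the degree. The second is a multiscale union bound that remains effective when $d$ is much smaller than $n$.

## 1 Introduction

A reweighted subgraph $H$ of $G$ is a $(1\pm\varepsilon)$-spectral sparsifier if the Laplacians satisfy
$$(1-\varepsilon)L_G\preceq L_H\preceq(1+\varepsilon)L_G.$$
The notion is due to Spielman and Teng [ST11]. Batson, Spielman, and Srivastava [BSS12] showed that $O(n\varepsilon^{-2})$ edges always suffice.

Li and Vaughn [LV26] recently gave a fast deterministic construction for dense graphs. Its central step splits an approximately regular graph of conductance $\phi$ into matchings, and then selects $O(\phi^{-2}\varepsilon^{-2}\log n)$ of them with a pessimistic estimator. Any partition into few matchings will do, and all the effort goes into the selection.

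For an arbitrary partition, both the care and the logarithm are necessary. Split $K_{n,n}$ into the translations of $\mathbb F_2^r$, where $n=2^r$. Any $r$ of these matchings form a disconnected graph, and so do certain sets of $n/2$ of them. This suggests moving the effort into the partition.

> *Does an expander have a matching decomposition in which every set of $k$ matchings is a sparsifier with error about $1/\sqrt k$, for all $k$ at once?*

Such a decomposition acts as an erasure code for the graph. Each of $d$ machines stores one matching, and the accuracy that can be recovered depends only on how many machines respond.

Matrix discrepancy theorems [BL06, MSS15] partition an expander into sparsifiers of one prescribed accuracy. They do not say that arbitrary unions of the parts become more accurate. For the single graph $K_{n,n}$, a matching decomposition is a Latin square, and the question is essentially one of Linial and Luria [LL16]. They conjectured that some Latin squares have discrepancy $O(\sqrt v)$ on every box of volume $v$. Kwan and Sudakov [KS18] proved $O(\sqrt v\log n+n\log^2n)$ by permanent estimates. Spread distributions on decompositions of nearly complete graphs [JP24, Kee22] give upper tail bounds, but not two-sided ones. The norm we study is the hypergraph eigenvalue of Friedman and Wigderson [FW95]. For recent bounds on it in random hypergraphs, see [LP26, ZZ26].

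**Our result.** We answer the question for connected simple regular bipartite graphs, with a loss that is polynomial in the uniform mixing time $\tau$ and has no other dependence on $n$ or $d$. Theorem 14 gives a decomposition in which any $\tau^{O(1)}\varepsilon^{-2}$ matchings form a $(1\pm\varepsilon)$-sparsifier. The following are special cases.

| Regular bipartite graph | Any this many matchings suffice |
|---|---|
| conductance $\phi$, any degree | $(2\phi^{-1}\log(3n/d))^{O(1)}\,\varepsilon^{-2}$ |
| normalized second eigenvalue at most $n^{-\delta}$, as for Ramanujan graphs of polynomial degree | $O_\delta(\varepsilon^{-2})$ |
| constant conductance and $d=\Omega(n)$ | $O(\varepsilon^{-2})$ |

Even the best selection from the best decomposition needs $\Omega(\min\{d,\varepsilon^{-2}\})$ matchings. Some expansion is also necessary, since at least $d-2$ of the matchings miss any cut of two edges. The instance $G=K_{n,n}$, where $\tau=2$, yields Latin squares with the discrepancy conjectured in [LL16].

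The exponent of $\tau$ is large, and we do not optimize it. We do not know how to derandomize the construction, or whether the norm bound holds with an absolute constant for all regular bipartite graphs.

**Sampling one matching.** We remove random perfect matchings one at a time. When the remaining graph has degree $t$, a relative bias $b_t$ in the edge probabilities adds about $b_t^2$ to the squared norm. Degree fluctuations in a greedy matching process have relative size $t^{-1/2}$, and the squares of these just fail to be summable. We therefore cancel the fluctuations to first order, using an approximate inverse of $I+P$, where $P$ is the walk matrix. Each step draws a pair of vertices from an exactly doubly stochastic matrix. The vertices of each side then disappear in uniformly random order, which makes degrees easy to control.

The analysis follows a martingale of fractional matchings, as is done in online edge coloring [BSVW24]. To complete the matching we use edge subsampling as in [PSSS22], containers in the style of Sapozhenko [Sap87], and short augmenting paths [Mot94].

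**A union bound for sparse graphs.** We use the light and heavy decomposition of Kahn and Szemerédi [FKS89]. A single net has $e^{\Theta(n)}$ points, which is too many when $d\ll n$. We instead give each vertex its own precision, determined by how much of the test vector lies near it. The matchings chosen last have the weakest guarantees, and we handle them by showing that their union is sparse on small sets.

**Organization.** Section 2 fixes notation. Section 3 samples one matching, and Section 4 iterates the sampler. Section 5 bounds the norm. Section 6 proves the main theorem.

## 2 Preliminaries

Throughout, $G$ is a connected simple $d$-regular bipartite graph on $V=V_1\cup V_2$, with $|V_1|=|V_2|=n$. We identify a weighted subgraph $F$ with its weight function, write $A_F$ for its adjacency matrix, and put $\langle w,F\rangle=\sum_ew(e)F(e)$. If $F$ is $t$-regular, then $P_F=A_F/t$. Functions are applied to vectors entrywise, and $\circ$ is the entrywise product. Let $\mathcal U$ be the space of vectors that sum to zero on each side, and let $\Pi$ be the orthogonal projection onto it. Positive absolute constants, which may change from line to line, are denoted by $C$ and $c$.

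**Definition 1 (Mixing time).** The uniform mixing time $\tau$ is the least even integer $\tau\ge2$ such that $|nP_G^\tau(u,v)-1|\le1/2$ whenever $u$ and $v$ lie on the same side.

**Lemma 2 (Consequences of mixing).** *Let $\sigma=\|P_G\Pi\|$.*

1. *We have $\sigma\le1-1/(2\tau)$, $n\le d^\tau$, and $\tau\le4+\log(2n/d)/\log(1/\sigma)$.*
2. *If $f$ is supported on $s$ vertices, then $|f^\top P_Gf|\le(2s/n)^{1/\tau}\|f\|_2^2$.*

*Proof.* The matrix $Q:=P_G^\tau\Pi$ has entries of absolute value at most $1/(2n)$ within each side and zero across. Its absolute row sums are at most $1/2$, so $\sigma\le2^{-1/\tau}\le1-1/(2\tau)$. Walks of length $\tau$ from one vertex reach $n$ vertices, so $n\le d^\tau$. For even $\ell\ge2$ and $u,v$ on one side,
$$|P_G^\ell(u,v)-1/n|\le\sigma^{\ell-2}\|P_Ge_u\|_2\|P_Ge_v\|_2=\sigma^{\ell-2}/d,$$
which gives the bound on $\tau$. For a unit vector $f$ supported on $s$ vertices, Jensen's inequality gives $|f^\top P_Gf|^\tau\le f^\top P_G^\tau f\le2\|f\|_1^2/n\le2s/n$. ∎

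By Cheeger's inequality, conductance $\phi$ implies $\tau=O(\phi^{-2}\log(2n/d))$.

A random set $X$ is *$\theta$-spread* if $\Pr[F\subseteq X]\le\theta^{|F|}$ for every set $F$. Summing over $F$ gives, for weights $a\ge0$, a fixed set $B$, and $j>0$,
$$\mathbb E\prod_{e\in X}(1+a(e))\le\prod_e(1+\theta a(e)),\qquad\Pr[|X\cap B|\ge j]\le(3\theta|B|/j)^j.\tag{1}$$

We use the standard inequalities of Chernoff, Bernstein, and Freedman. The moment generating function bounds behind the first two also hold for sampling without replacement [Hoe63].

**Lemma 3 (Weighted union bound).** *Suppose that $\log\mathbb Ee^{X_\alpha}\le m_\alpha$ for every $\alpha$, and that positive weights $\pi_\alpha$ sum to at most $1$. With probability at least $1-\delta$, every $\alpha$ satisfies $X_\alpha\le m_\alpha+\log(1/\pi_\alpha)+\log(1/\delta)$.*

*Proof.* By Markov's inequality, the bound for $\alpha$ fails with probability at most $\delta\pi_\alpha$. ∎

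## 3 Sampling One Perfect Matching

This section constructs the random matching that is removed at each stage. We first build a partial matching by a balanced greedy process. We then bound its exponential moments and complete it on the leftover vertices. Put
$$b_t=t^{-0.501},\qquad s_t=nt^{-20\tau}.$$

**Theorem 4 (Random perfect matching).** *There are $t_0=\tau^{O(1)}$ and $\kappa=\Theta(\tau^2)$ with the following property. Let $H$ be a $t$-regular spanning subgraph of $G$ with $t\ge t_0$ and $\|P_H-P_G\|\le t^{-1/3}$. Then $H$ has a random perfect matching $M$ such that, whenever $\|w\|_\infty\le1/\kappa$,*
$$\log\mathbb E\,e^{\langle w,M\rangle}\le\frac1t\big\langle w+\kappa w^2+b_t|w|,H\big\rangle+s_t,\tag{2}$$
*and, whenever $a\ge0$,*
$$\log\mathbb E\,e^{\langle\log(1+a),M\rangle/3}\le\big\langle\log(1+\kappa a/t),H\big\rangle+s_t\log(3+\|a\|_\infty).\tag{3}$$

Write $P=P_H$. A quantity is *negligible* if it is at most $\exp(-t^c)$. We take $t_0=\tau^{C_0}$, where the absolute constant $C_0$ is chosen last. Thus any fixed power of $\tau$ is smaller than any fixed positive power of $t$ used below, and a negligible quantity times $t^{O(\tau)}$ is negligible. Note that $n\ge t$, but $n$ need not be bounded in terms of $t$.

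### 3.1 The Balanced Greedy Process

With $Q=P_G^\tau\Pi$, define
$$S=\sum_{j\ge1}Q^j,\qquad R=\sum_{i=1}^\tau(-P)^i(I+S),\qquad\bar R=\sum_{i=1}^\tau P^i+\frac\tau n\mathbf 1\mathbf 1^\top.$$
The entries of $S$ are at most $1/n$ in absolute value, and $\|I+S\|\le2$. Hence $|R|\le\bar R$ entrywise, and $\|R^\top g\|_2\le2\tau\|Pg\|_2$ for all $g$. The matrix $\bar R$ is symmetric, with row sums $3\tau$ and entries at most $2\tau/t$. Since $\tau$ is even and $(I-Q)(I+S)=I$,
$$\big(P+(I+P)R\big)f=Ef\quad\text{for }f\in\mathcal U,\qquad E:=P(P^\tau-P_G^\tau)(I+S).\tag{4}$$
Every row of $E$ has Euclidean norm at most $t^{-1/2}\cdot\tau t^{-1/3}\cdot2=2\tau t^{-5/6}$.

Time $k$ runs downward from $n$. At time $k$, the set $U$ of remaining vertices has $k$ vertices on each side. Put
$$p=\frac kn,\qquad D=pt,\qquad f=\frac{\mathbf 1_U}p-\mathbf 1\in\mathcal U,\qquad\psi=Rf,\qquad y(uv)=\frac{1+\psi_u+\psi_v}D\quad(uv\in H).$$
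Let $\rho=t^{-0.51}$, $m=\lceil nt^{-0.505}\rceil$, and $k_*=\lceil2\rho n\rceil$. Set $\eta_k=\rho/p$ if $k_*<k\le n-m$, and $\eta_k=1/2$ otherwise. For $k\ge k_*$ we have $k\ge D\ge t^{0.49}$.

A vertex $u\in V$ is *typical* at a time $k\ge k_*$ if

- (T1) $|\psi_v|\le1/4$ for $v=u$ and for every neighbor $v$ of $u$;
- (T2) $(P\mathbf 1_U)_u\le2p$ and $(\bar R\mathbf 1_U)_u\le4\tau p$;
- (T3) $\big|\sum_{v\in U:\,uv\in H}y(uv)-1\big|\le\rho/p$.

A vertex is *good* if all vertices within distance $\tau$ of it in $H$ have been typical at all times so far. An edge of $H$ is *tracked* if both endpoints are good and lie in $U$. At time $n$ every edge is tracked.

Let $\hat\pi(u,v)=(1-2\eta_k)y(uv)$ if $uv\in H$ joins two typical vertices of $U$, and $\hat\pi(u,v)=0$ otherwise. When $\eta_k=1/2$ we simply have $\hat\pi=0$. For $u\in U$, let $r_u$ be one minus the sum of $\hat\pi$ at $u$. By (T1) and (T3), $r_u\ge\eta_k$ always, and $r_u\le3\eta_k$ if $u$ is good. The $r_u$ have the same total $r\ge\eta_kk$ on both sides. Therefore
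$$\pi(u,v):=\hat\pi(u,v)+r_ur_v/r$$
is doubly stochastic on $(U\cap V_1)\times(U\cap V_2)$. For good $u$ and $v$,
$$\pi(u,v)\le2H(uv)/D+9/k.\tag{5}$$

> **Algorithm 1: BalancedGreedy$(H)$**
>
> 1. Set $U\gets V$ and $M'\gets\emptyset$.
> 2. For $k=n,\dots,1$:
>    - Draw $(u^*,v^*)$ with probability $\pi(u^*,v^*)/k$.
>    - If $\eta_k<1/2$ and $u^*v^*$ is a tracked edge, *accept* it into $M'$ with probability $\hat\pi(u^*,v^*)/\pi(u^*,v^*)$.
>    - Delete $u^*$ and $v^*$ from $U$.
> 3. Return $M'$.

Given the past, each of $u^*$ and $v^*$ is uniform on its side of $U$. Each side is therefore deleted in uniformly random order, although the two orders are dependent. Write $\Delta$ for the change from time $k$ to time $k-1$. Expectations of such changes are conditioned on the past. The vector $f$ is a martingale, because
$$\Delta f=\frac n{k-1}\Big(\frac{\mathbf 1_U}k-e_{u^*}-e_{v^*}\Big).\tag{6}$$

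Call a vertex *exceptional* if it is not good at time $k_*$, and let $n_{\rm ex}$ be the number of such vertices.

**Lemma 5 (Few exceptional vertices).** *Each vertex is exceptional with negligible probability.*

*Proof.* A ball of radius $\tau$ has $t^{O(\tau)}$ vertices. It thus suffices to show that a fixed vertex $u$ is always typical, except with negligible probability. Put $\Lambda=t^{0.001}$.

**Linear statistics.** For a fixed vector $h$, except with negligible probability,
$$|h^\top f|\le\Lambda\big(\|h\|_2/\sqrt p+\|h\|_\infty/p\big)\qquad\text{at all times }k\ge k_*.\tag{7}$$
To see this, treat each side and each of the $O(\log t)$ dyadic ranges of $k$ separately. Apply Doob's maximal inequality to the exponential of the martingale $h^\top f$. At the end of the range, use Bernstein's bound for sampling without replacement.

Apply (7) to the rows of $P$, $R$, and $\bar R$ at $u$ and at its neighbors. Each resulting statistic is at most $C\tau\Lambda/\sqrt D$ in absolute value. This proves (T1) and (T2). It also bounds the left side of (T3) by $C\tau\Lambda/\sqrt D$, which is at most $\rho/p$ when $p\le t^{-0.05}$.

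**The quadratic term.** Now let $p\ge t^{-0.05}$ and $g=Pe_u$. Substituting $\mathbf 1_U=p(\mathbf 1+f)$ and using (4),
$$\sum_{v\in U:\,uv\in H}y(uv)-1=(Ef)_u+\psi_u(Pf)_u+g^\top(f\circ\psi).$$
By (7), the first two terms are at most $t^{-0.7}$ in absolute value. The third starts at zero and has increments
$$h^\top\Delta f+g^\top(\Delta f\circ\Delta\psi),\qquad h:=g\circ\psi+R^\top(g\circ f).$$
By (6), $\|\Delta\psi\|_\infty\le C\tau/D$. Each coordinate of $f$ has total variation at most $2/p$ so far. The terms $g^\top(\Delta f\circ\Delta\psi)$ therefore contribute at most $C\tau t^{-0.9}$ in total.

Coordinate $z$ of $P(g\circ f)$ equals $(g\circ Pe_z)^\top f$. At most $t^2$ of the vectors $g\circ Pe_z$ are nonzero, and their squared norms sum to $t^{-2}$. Applying (7) to each gives $\|P(g\circ f)\|_2\le2\Lambda/D$, and hence $\|h\|_2\le C\tau\Lambda/D$. Stop the martingale $\sum h^\top\Delta f$ if this last bound fails. By (6), its increments are at most $C\tau\Lambda t^{-0.9}$. Its total conditional variance is at most
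$$\sum_k\frac{C\|h\|_2^2}{p^2k}\le C\tau^2\Lambda^2t^{-1.8}.$$
By Freedman's inequality it stays within $\pm t^{-0.7}$, except with negligible probability. This proves (T3). ∎

### 3.2 The Accepted Edges

**Lemma 6 (Exponential moments).** *If $\|w\|_\infty\le c/\tau^2$, then*
$$\log\mathbb E\exp\big(\langle w,M'\rangle-tn_{\rm ex}\big)\le\frac1t\big\langle w+C\tau^2w^2+C\tau^2t^{-0.504}|w|,H\big\rangle.$$

*Proof.* Start with $X=H/t$. In each step $k>k_*$, update $X$ on every edge $e$ that is tracked at time $k$. Set $X(e)=1$ if $e$ is accepted, and $X(e)=0$ if $e$ loses an endpoint without being accepted. Otherwise set $X(e)$ to the new value of $y(e)$. Untracked edges keep their values.

**One step.** Let $e=uv$ be tracked, and put $y=y(e)\in[1/(2D),3/(2D)]$. Let $y'$ be the value of the same formula at time $k-1$, whether or not $e$ survives. Then $\mathbb Ey'=ky/(k-1)$, and always $y'=y(1+O(\tau/D))$. By (5), $e$ loses an endpoint with probability $(2-O(1/D))/k$. Thus
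$$\mathbb E\Delta X(e)=\frac{(1-2\eta_k)y}k+\frac y{k-1}-\frac{2y}k\big(1+O(\tau/D)\big)=O\Big(\frac{\eta_k}{kD}\Big),$$
where we used $\tau/D\le\rho/p\le\eta_k$. By (6) and (T2), $\mathbb E|\Delta\psi_u|\le C\tau/k$, and so $\mathbb E|\Delta X(e)|\le C\tau/(kD)$.

We claim that $\|\Delta X\|_1\le C\tau$. Each vertex meets at most $2D$ tracked edges. Acceptance, deletion, and the change of $D$ therefore contribute $O(1)$. The change of $\psi$ contributes at most
$$\frac Cp\sum_{u\in U\text{ good}}\Big(\frac{(\bar R\mathbf 1_U)_u}k+\bar R_{uu^*}+\bar R_{uv^*}\Big).$$
If $u^*$ is typical, then $\sum_{u\in U}\bar R_{uu^*}\le4\tau p$. If it is not, then $\bar R_{uu^*}=\tau/n$ for every good $u$. The same applies to $v^*$, which proves the claim. By Cauchy–Schwarz,
$$\mathbb E\langle w,\Delta X\rangle^2\le C\tau\,\mathbb E\langle w^2,|\Delta X|\rangle\le\frac{C\tau^2}{kD}\sum_{e\text{ tracked}}w(e)^2.$$

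**The potential.** Let $B$ be a large constant multiple of $\tau^2$, and put
$$Y=\frac BD\sum_{e\text{ tracked}}\Big(w(e)^2+(\rho/p)^{0.99}|w(e)|\Big).$$
Let $Y'$ be its next value, computed as if no vertex stopped being good in this step. This is an upper bound on the true next value. Each term grows by a factor of at most $(k/(k-1))^{1.99}$, and it disappears with probability $(2-O(1/D))/k$. Hence
$$\mathbb E(Y'-Y)\le-\frac Y{200k},\qquad|Y'-Y|\le CB\|w\|_\infty,\qquad\mathbb E|Y'-Y|\le\frac{CY}k.$$
The variable $\zeta=\langle w,\Delta X\rangle+Y'-Y$ satisfies $|\zeta|\le1$. For $k\le n-m$ we obtain
$$\mathbb Ee^\zeta\le1+\mathbb E\zeta+\mathbb E\zeta^2\le1+\frac Yk\Big(-\frac1{200}+\frac{C\tau^2}B+CB\|w\|_\infty\Big)\le1.$$
In each of the first $m$ steps, the drift of $X$ adds at most $C\langle|w|,H\rangle/(nt)$ to this bound. It follows that, at time $k_*$, the quantity $\log\mathbb Ee^{\langle w,X\rangle+Y}$ is at most the right side of the lemma.

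At that time $\rho/p\ge1/3$, so $Y\ge\sum_{e\text{ tracked}}|w(e)|X(e)$. An untracked edge with $X(e)\ne M'(e)$ has an exceptional endpoint and has $|X(e)|\le1$. Therefore $\langle w,M'\rangle\le\langle w,X\rangle+Y+tn_{\rm ex}$. ∎

**Lemma 7 (Spread of the accepted edges).** *The matching $M'$ is $(C\tau/t)$-spread.*

*Proof.* Fix a matching $F$ of size $s\ge1$, and fix distinct acceptance times $k_e>k_*$ for its edges. Consider a step $k$ that is not one of these times. The $j$ edges with $k_e<k$ must be tracked and must survive the step. If $A\subseteq V_1$ and $B\subseteq V_2$ are their endpoints, they survive with probability $1-2j/k+\pi(A,B)/k$.

We always have $\pi(A,B)\le j$. By (5), Lemma 2(2), and $\|P-P_G\|\le t^{-1/3}$, we have $\pi(A,B)\le j/2$ whenever
$$p\ge p_0:=C\big((s/n)^{1/\tau}+t^{-1/3}\big).$$
So the survival probability is at most $e^{-\theta_kj/k}$, where $\theta_k=3/2$ if $p\ge p_0$ and $\theta_k=1$ otherwise. At an acceptance time $k$, the specified edge is accepted with probability at most $2/(kD)\le Ce^{-\theta_kj/k}/(kD)$. The whole schedule thus has probability at most
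$$\prod_{e\in F}\frac{Cn}{tk_e^2}\exp\Big(-\sum_{k>k_e}\frac{\theta_k}k\Big)\le\prod_{e\in F}\frac{C\big(\sqrt{k_e/n}+\sqrt{p_0}\big)}{tk_e}.$$
The times are distinct, so $\prod_e(k_e+s)/k_e\le\binom{2s}s\le4^s$. We may therefore replace $k_e$ by $k_e+s$ in the denominators. Summing over schedules gives
$$\Pr[F\subseteq M']\le\Big(\frac Ct\big(1+\sqrt{p_0}\,\min\{\log(2n/s),\log t\}\big)\Big)^s\le(C\tau/t)^s.\qquad∎$$

### 3.3 Completing the Matching

Let $Z$ be the set of vertices not covered by $M'$. Let $W\subseteq Z$ be the vertices deleted in the first $m$ steps, and put $\mu=m/n$. Let $Z'$ consist of the vertices of $Z$ that were deleted either in a step with $\eta_k=1/2$, or while they and all their neighbors were good. Then $W\subseteq Z'$ and $|Z\setminus Z'|\le(t+1)n_{\rm ex}$.

**Lemma 8 (Leftover vertices).** *If $A$ and $B$ lie on opposite sides, then*
$$\Pr[A\subseteq Z',\ B\subseteq W]\le(C\mu)^{|A|}\mu^{|B|},\qquad\Pr[A\subseteq Z'\setminus W]\le(C\rho\log t)^{|A|}.$$

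*Proof.* By symmetry, let $A\subseteq V_1$. Generate the process by first drawing the deletion order of $V_1$, and then drawing each $v^*$ from row $u^*$ of $\pi$. Given this order, $W\cap V_2$ is a uniform $m$-set. Given also the past, the vertex $u^*$ of step $k$ enters $Z'$ with probability at most $3\eta_k$.

Multiply these bounds and average over the order. By Maclaurin's inequality, the expected product of $|A|$ nonnegative numbers sampled without replacement is at most the $|A|$-th power of the population mean. It remains to note that $\sum_{k\le n-m}\eta_k\le Cn\rho\log t$ and $\sum_k\eta_k\le Cm$. ∎

Let $H'$ contain each edge of $H$ with probability $q=t^{-0.494}$, independently of everything else. Let $H''$ be the graph on $Z$ formed by the edges of $H'$ with one endpoint in $W$ and the other in $Z'$. Let $M''$ be a maximum matching of $H''$.

**Lemma 9 (Completion).** *Except with negligible probability, $H$ has a perfect matching $M$ that differs from $M'\cup M''$ in at most $n$ times a negligible number of edges.*

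*Proof.* Put $\gamma=1/(400\tau)$ and $g_0=n\exp(-t^{0.0001})$. By Lemma 2, $\|P\Pi\|\le1-1/(4\tau)$. So if $\Gamma$ lies in one side and $|\Gamma|\le0.9n$, then $\|P\mathbf 1_\Gamma\|_2^2\le(1-10\gamma)|\Gamma|$. For $A$ in the other side, Cauchy–Schwarz now gives
$$|A|\ge(1-3\gamma)|\Gamma|\quad\Longrightarrow\quad e_H(A,V\setminus\Gamma)\ge2\gamma t|A|.\tag{8}$$

**Expansion of $H'$.** Let $A(\Gamma)$ be the set of vertices on the side opposite to $\Gamma$ that have fewer than $\gamma qt$ neighbors in $H'$ outside $\Gamma$. Except with negligible probability,
$$|A(\Gamma)|<(1-3\gamma)|\Gamma|\qquad\text{whenever }g_0\le|\Gamma|\le0.9n.\tag{9}$$
Indeed, a pair as in (8) with $|A|=j$ satisfies $A\subseteq A(\Gamma)$ with probability at most $e^{-\gamma qtj/4}$. There are at most $\exp(Cjt^{0.0001})$ such pairs with $|\Gamma|\ge g_0$. Fix $H'$ satisfying (9).

**Containers.** Call $\Gamma$ a container if $g:=|\Gamma|\ge g_0$ and $\Gamma$ is the $H'$-neighborhood of at most $g/(\gamma qt)$ vertices of one side. A container has $g\ge\gamma qt$, and at most $\exp(Cgt^{0.0001}/(\gamma qt))$ containers have size $g$. Except with probability $Ce^{-c\gamma^2\mu g}$, a given container satisfies
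$$|\Gamma\cap W|\ge(1-\gamma)\mu g,\qquad\text{and}\qquad|A(\Gamma)\cap Z'|\le(1-\gamma)\mu g\ \text{ if }g\le0.9n.\tag{10}$$
Here Chernoff's bound controls $|\Gamma\cap W|$ and, by (9), gives $|A(\Gamma)\cap W|\le(1-2\gamma)\mu g$. Lemma 8 and (1) give $|A(\Gamma)\cap(Z'\setminus W)|\le\gamma\mu g$. Since $\mu qt\ge t^{0.001}$, (10) holds for all containers except with negligible probability. By Lemmas 5 and 8, we may also assume that $|Z\setminus Z'|/n$ is negligible and that $Z$ has at most $1.2m$ vertices on each side.

**Hall's condition.** Let $X\subseteq Z'$ lie in one side, with $|X|\le0.8m$. Start with $\Gamma=\emptyset$. While some vertex of $X$ is outside $A(\Gamma)$, add its $H'$-neighborhood to $\Gamma$. Each addition enlarges $\Gamma$ by at least $\gamma qt$, and at the end $X\subseteq A(\Gamma)$. If $|\Gamma|\ge g_0$, then $\Gamma$ is a container, and (10) gives $|N_{H''}(X)|\ge|\Gamma\cap W|\ge|X|$. Otherwise, (9) applied to a superset of $\Gamma$ of size $\lceil g_0\rceil$ gives $|X|<g_0$.

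Thus every one-sided set $X\subseteq Z$ of size at most $0.8m$ has deficiency $|X|-|N_{H''}(X)|\le g_1:=g_0+|Z\setminus Z'|$. A larger set has at least $0.6m$ neighbors. Its non-neighbors on the other side of $Z$ then form a set of size at most $0.6m$ whose deficiency is at least as large. By the defect form of Hall's theorem, $M'\cup M''$ misses at most $g_1$ vertices on each side.

**Augmentation.** By (8), every one-sided set $A$ has $|N_H(A)|\ge\min\{0.9n,(1+3\gamma)|A|\}$. Suppose a matching misses $j\ge1$ vertices on each side, and run alternating breadth-first search from the unmatched vertices of each side. Within $O(\tau\log(2n/j))$ rounds, either a search finds an augmenting path, or both searches reach more than $n/2$ matching edges and meet. So there is an augmenting path of length $O(\tau\log(2n/j))$. The sum of these lengths over $j\le g_1$ is $n$ times a negligible quantity. ∎

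*Proof of Theorem 4.* Let $M$ be obtained from $M'\cup M''$ by shortest augmenting paths. Let $\mathcal E$ be the event that $tn_{\rm ex}\le s_t/4$ and that $M$ differs from $M'\cup M''$ in at most $s_t/4$ edges. By Lemmas 5 and 9, $\mathcal E$ fails with negligible probability, so $\log(1/\Pr[\mathcal E])\le s_t/4$. We output $M$ conditioned on $\mathcal E$.

Split $M''$ into two parts, according to whether the endpoint in $V_2$ lies in $W$. By Lemma 8, before conditioning each part is spread with parameter $Cq\mu^2\le Ct^{-1.504}$. Apply Hölder's inequality, with all exponents equal to $3$, to $M'$ and these two parts. Lemma 6 and (1) give (2), because $C\tau^2t^{-0.504}\le b_t$. Lemma 7 and (1) give (3). In both cases the term containing $s_t$ pays for the conditioning, the exceptional vertices, and the augmentation. ∎

## 4 Removing Matchings One at a Time

We now apply the sampler repeatedly and turn its one-step guarantees into guarantees for the whole decomposition. If its hypotheses fail at some point, we finish with fractional matchings. This lets us analyze the process without knowing in advance when it stops.

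> **Algorithm 2: Decompose$(G)$**
>
> 1. Set $t\gets d$ and $G_d\gets G$.
> 2. While $t\ge t_0$ and $\|P_{G_t}-P_G\|\le t^{-1/3}$: draw $M_t$ from $G_t$ by Theorem 4, set $G_{t-1}\gets G_t-M_t$, and decrease $t$ by one.
> 3. Set $t^*\gets t$, and set $M_i\gets G_{t^*}/t^*$ for all $i\le t^*$.

For every $t$, write $G_t=\sum_{i\le t}M_i$. Conditionally on $M_d,\dots,M_{t+1}$, inequalities (2) and (3) hold for $M=M_t$ and $H=G_t$. For $t\le t^*$ they follow directly from $M_t=G_t/t$.

Put $\beta=1/(300\kappa)$. In this section $T\in[1,d]$ is real. Note that $\sum_{t>T}s_t\le CnT^{-18\tau}$.

**Lemma 10 (Small weights).** *Let $w_i:E(G)\to[-1,1]$, with $w_i=0$ for $i\le T$. Then*
$$\log\mathbb E\exp\Big(\beta\sum_i\langle w_i,M_i-G/d\rangle\Big)\le\frac{C\beta}d\sum_i\big\langle w_i^2+b_i|w_i|,G\big\rangle+CnT^{-18\tau}.$$

*Proof.* Define deterministic edge functions by $v_{\lfloor T\rfloor}=0$ and
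$$v_t=v_{t-1}+\frac{y_t}t,\qquad y_t=z_t+\frac{z_t^2}{300}+b_t|z_t|,\qquad z_t=w_t-v_{t-1}.$$
Since $t\ge2$, the value $v_t$ lies between $v_{t-1}$ and $w_t$. So $|v_t|\le1$ and $|z_t|\le2$. Let $\Phi_t=\sum_{i>t}\langle w_i,M_i\rangle+\langle v_t,G_t\rangle$. Then $\Phi_{t-1}-\Phi_t=\langle z_t,M_t\rangle-\langle y_t,G_t\rangle/t$. By (2) with $w=\beta z_t$, we get $\mathbb Ee^{\beta\Phi_{t-1}}\le e^{s_t}\mathbb Ee^{\beta\Phi_t}$. It remains to bound $v_d$ on each edge.

We have
$$t(e^{y_t/t}-1)\le2(e^{y_t/2}-1)\le2(e^{z_t/2}-1)+e^2(y_t-z_t)\le e^{z_t}-1+Cb_t|z_t|.$$
The last step uses $e^z-1-2(e^{z/2}-1)=(e^{z/2}-1)^2\ge z^2/(4e^2)$ for $|z|\le2$. Multiplying by $e^{v_{t-1}}$ gives
$$t(e^{v_t}-1)\le(t-1)(e^{v_{t-1}}-1)+e^{w_t}-1+Cb_t|z_t|.$$
Therefore $dv_d\le\sum_t(w_t+w_t^2+Cb_t|z_t|)$.

Finally, $|v_t|\le(1-(0.99-b_t)/t)|v_{t-1}|+2|w_t|/t$. Hence $|v_t|\le C\sum_{i\le t}(i/t)^{0.99}|w_i|/i$, and so $\sum_tb_t|z_t|\le C\sum_ib_i|w_i|$. ∎

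**Lemma 11 (Large weights).** *Let $a_i:E(G)\to\{0\}\cup[1,a_{\max}]$. Then*
$$\log\mathbb E\exp\Big(\beta\sum_i\langle\log(1+a_i),M_i\rangle\Big)\le\frac{C\kappa^2}d\Big\langle T\sum_{i\le T}a_i^3+\sum_{i>T}a_i^3,\ G\Big\rangle+CnT^{-18\tau}\log(3+a_{\max}).$$

*Proof.* Put $\lambda_t=(1-b_t)/t$. Define $z_{\lfloor T\rfloor}=\sum_{i\le T}a_i$ and $z_t=e^{-\lambda_t}z_{t-1}+C\kappa^3a_t^3/t$. Let
$$\Phi_t=\sum_{i>t}\langle\log(1+a_i),M_i\rangle+\langle\log(1+z_t),G_t\rangle.$$
The sum in the exponent of the lemma is at most $\Phi_{\lfloor T\rfloor}$.

Fix $t>T$. Write $z=z_{t-1}$, $\ell=\min\{2,\log(1+z)\}$, and $a'=e^2a_t/(1+z)$. Then
$$\frac{1+a_t}{1+z}\le e^{-\ell}(1+a'),\qquad\ell-\frac z{1+z}\ge\frac{\ell^2}6.$$
Separate the factors $e^{-\ell}$ and $1+a'$ by Cauchy–Schwarz. For the first, use (2) with $w=-2\beta\ell$. The second inequality above absorbs its quadratic term, since $1-b_t\ge1/4$. For the second factor, use (3) and Jensen's inequality, noting that $2\beta\le1/3$. Conditionally on the past, we obtain
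$$\log\mathbb Ee^{\beta\Phi_{t-1}}\le\beta\sum_{i>t}\langle\log(1+a_i),M_i\rangle+\beta\langle\log\Theta,G_t\rangle+Cs_t\log(3+a_{\max}),$$
where
$$\Theta=(1+z)\,(1+\kappa a'/t)^3\,e^{-\lambda_tz/(1+z)}.$$
The first two factors have product at most $1+z+C\kappa^3a_t^3/t$. By convexity, $(1+z)e^{-\lambda_tz/(1+z)}\le1+ze^{-\lambda_t}$. Hence $\Theta\le1+z_t$, and the conditional bound is at most $\beta\Phi_t+Cs_t\log(3+a_{\max})$.

Iterate this from $\lfloor T\rfloor$ to $d$. The lemma follows from $\Phi_d\le\langle z_d,G\rangle$ and $\prod_{j=t+1}^de^{-\lambda_j}\le Ct/d$. ∎

## 5 Bounding the Norm

This section derives a bound for all test vectors from the two moment estimates. We first discretize the test vectors at precisions that vary from vertex to vertex. We then divide the terms of the resulting sum into three classes and bound each class.

**Theorem 12 (Norm of the stopped decomposition).** *Let $d\ge t_0$. With probability at least $9/10$, the output of Algorithm 2 satisfies*
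$$\Big\|\sum_ic_i(A_{M_i}-A_G/d)\Big\|\le C\kappa^3\|c\|_2\qquad\text{for all }c\in\mathbb R^d.$$

Since $n\le d^\tau$ and $d\ge\tau^{C_0}$, we have $\log n\le d^{0.1}$, and all thresholds $T$ below are at most $d$.

A *cell* is a pair $(uv,i)\in E(G)\times[d]$. Its *coordinates* are $u,v,i$, and its *mass* is $M_i(uv)$. The cells containing two given coordinates have total mass at most $1$. For $x\in\mathbb R^{V\cup[d]}$, put
$$\Psi(x)=\sum_{(uv,i)}x_ux_vx_i\big(M_i(uv)-1/d\big).$$
We must show that $\Psi(x)\le C\kappa^3$ whenever $x|_V$ and $x|_{[d]}$ are unit vectors.

### 5.1 Scales and Rounding

The *scales* are $d,2d,4d,\dots,N_*$, where $n\le N_*<2n$. A *profile* assigns a scale $N_u$ to every $u\in V$, and we write $\nu_u=1/N_u$. Its *part below* $L$ is its restriction to the set $\{u:N_u\le L\}$.

**Lemma 13 (Few profiles).** *There is a family of profiles with the following properties.*

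1. *Every member has $\sum_u\nu_u\le6$.*
2. *For every unit vector $x\in\mathbb R^V$, some member satisfies $P_G(x^2+\nu)\le18\nu$ entrywise.*
3. *For every $L>0$, the members have at most $e^{L/\sqrt d}$ different parts below $L$.*

*Proof.* Let $\bar P=\sum_{j\ge1}2^{-j}P_G^j$, whose entries are at most $1/d$. Given $x$, put $h=\bar Px^2$. This is a probability vector, and $P_G(x^2+h)=2h$.

For each scale $N<N_*$, sample $\lceil CN\log n/d\rceil$ vertices from the distribution $x^2$, and average the corresponding columns of $\bar P$. Let $B_N$ be the set where this average is at least $1/(2N)$. By Chernoff's bound, some outcome satisfies
$$\{u:h_u\ge1/N\}\subseteq B_N\subseteq\{u:h_u\ge1/(4N)\}.$$
Fix such outcomes, put $B_{N_*}=V$, and let $N_u=\min\{N:u\in B_N\}$. Then $\nu\le4h+1/n$, $h\le2\nu$, and $1/n\le2\nu$. These give the first two properties.

The part below $L$ is determined by the samples at scales up to $L$. It therefore has at most $\exp(CL\log^2n/d)\le e^{L/\sqrt d}$ possible values. ∎

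Put $N_i=d$ for $i\in[d]$, and $N_{uv}=\max\{N_u,N_v\}$ for an edge. A profile from the family and a vector $x$ are *admissible* if $\|x\|_2\le7$ and every coordinate has the form $x_z=j_z/\sqrt{N_z}$ with $j_z$ an odd integer. We will show that, with probability at least $9/10$, all admissible pairs satisfy
$$\Psi(x)\le C\kappa^3(1+\mathcal V),\qquad\mathcal V:=\frac1d\sum_{uv\in E(G)}N_{uv}x_u^2x_v^2.\tag{11}$$

This implies Theorem 12. Given $x$ with both restrictions of unit norm, take the profile from Lemma 13(2). Round the coordinates, independently and without bias, to adjacent odd multiples of $N_z^{-1/2}$. The result $\tilde x$ has norm at most $\sqrt2+2\sqrt7<7$, and $\mathbb E\Psi(\tilde x)=\Psi(x)$. Moreover $\mathbb E\tilde x_u^2\le x_u^2+\nu_u$, so
$$\mathbb E\mathcal V\le\sum_uN_u(x_u^2+\nu_u)\big(P_G(x^2+\nu)\big)_u\le C.$$

To prove (11), put $T_N=(N_*/N)^{1/(3\tau)}$. A cell $(uv,i)$ is *late* if $i\le T_{N_{uv}}$. Any other cell is *light* if $N_{uv}|x_ux_vx_i|\le1$, and *heavy* otherwise. We bound the contribution of each class with failure probability at most $1/30$.

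### 5.2 Late Cells

Fix $X\subseteq V$ of size $s\ge1$, and let $T=(12n/s)^{1/(3\tau)}$. Apply Lemma 11 with $a_i(e)=T^{1/3}$ for $e\subseteq X$ and $i\le T$, and with $a_i(e)=0$ otherwise. By Lemma 2(2), $X$ spans at most $Cds/T^3$ edges of $G$. The right side of Lemma 11 is therefore at most $C\kappa^2s$.

Give $X$ the weight $(s/12n)^s=T^{-3\tau s}$. These weights sum to less than $1$. By Lemma 3, with probability at least $29/30$, every $X$ satisfies
$$\sum_{i\le(12n/|X|)^{1/(3\tau)}}\ \sum_{e\subseteq X}M_i(e)\le C\kappa^3|X|.\tag{12}$$

Now fix an admissible pair. The set $D_N=\{u\in V:N_u\le N\}$ has at most $6N$ vertices. Consider the late cells whose edge lies inside a set $X$. Those with $N_{uv}\ge|X|$ are covered by (12) for $X$. Those with $N_{uv}=N<|X|$ are covered by (12) for $D_N$. Summing over the scales, their total mass is at most $C\kappa^3|X|$.

Apply this to the sets $X=\{u:x_u^2\ge\xi\}$ and integrate over $\xi>0$. This gives $\sum_{\rm late}M_i(uv)\min\{x_u^2,x_v^2\}\le C\kappa^3$. Since
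$$|x_ux_vx_i|\le\min\{x_u^2,x_v^2\}+(x_u^2+x_v^2)x_i^2,$$
we conclude that $\sum_{\rm late}M_i(uv)|x_ux_vx_i|\le C\kappa^3$. For the remaining terms, Lemma 2(2) applied on $D_N$ gives
$$\frac1d\sum_{\rm late}|x_ux_vx_i|\le C\sum_N\sqrt{T_N}\,(12N/n)^{1/\tau}\le C\tau.$$

### 5.3 Light Cells

Fix a scale $N$. Let $w_i(uv)=Nx_ux_vx_i$ on light cells with $N_{uv}=N$, and let $w_i(uv)=0$ elsewhere. These functions are determined by the part of the profile below $N$ and by the integers $j_z$ with $N_z\le N$. Give this data the weight $e^{-N/\sqrt d}\prod_{z:N_z\le N}(4j_z^2)^{-1}$. The weights sum to at most $1$.

Apply Lemma 10 with $T=T_N$, then Lemma 3 with $\delta=e^{-N/\sqrt d}$, and divide by $\beta N$. The light cells at scale $N$ contribute to $\Psi(x)$ at most
$$\frac Cd\sum_{uv:N_{uv}=N}\sum_i\big(Nx_u^2x_v^2x_i^2+b_i|x_ux_vx_i|\big)+\frac C\beta\Big(\frac N{N_*}+\frac1{\sqrt d}+\frac1N\sum_{z:N_z\le N}j_z^2\Big).$$
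Now sum over the $O(\log n)$ scales. We use $\sum_ib_i^2<\infty$, $\|P_G\|\le1$, and $\sum_{N\ge N_z}j_z^2/N\le2x_z^2$. The total is at most $C\mathcal V+C\kappa$, and the failure probabilities sum to less than $1/30$.

### 5.4 Heavy Cells

A heavy cell has $|x_ux_vx_i|\le N_{uv}x_u^2x_v^2x_i^2$, so $\frac1d\sum_{\rm heavy}|x_ux_vx_i|\le C\mathcal V$. To bound the terms containing $M_i(uv)$, give each heavy cell the *level*
$$\omega=\min\{x_u^2,\ x_v^2,\ x_i^2,\ |x_ux_vx_i|\}.$$
Since every $j_z$ is odd, $1/N_{uv}\le\omega\le49$. We also have
$$|x_ux_vx_i|\le\omega+x_u^2x_v^2+x_u^2x_i^2+x_v^2x_i^2.$$
The last three terms, summed against the masses, contribute $O(1)$. For $\xi=2^j/N_*\le49$ with $j\ge0$, let $\mathcal S_\xi$ be the set of heavy cells with $\xi\le\omega<2\xi$. It remains to prove
$$\sum_\xi\xi\cdot\operatorname{mass}(\mathcal S_\xi)\le C\kappa^3(1+\mathcal V).\tag{13}$$

**The moment bound.** Fix $\xi$. Put $L_z=\max\{1,N_z\xi\}$ and $L_{uv}=N_{uv}\xi$. A cell of $\mathcal S_\xi$ has $L_{uv}\ge1$, because $L_{uv}$ is a power of two that exceeds $1/2$. Hence $L_{uv}\ge L_z$ for each of its coordinates $z$. These coordinates all lie in $Y_\xi=\{z:x_z^2\ge\xi\}$. For $Y\subseteq Y_\xi$, let $\mathcal S_\xi[Y]$ be the set of cells of $\mathcal S_\xi$ with all three coordinates in $Y$.

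Apply Lemma 11 with $T=(N_*\xi)^{1/(6\tau)}$, and with $a_i(uv)=L_{uv}^{1/6}$ on $\mathcal S_\xi[Y]$ and zero elsewhere. If such a cell has $i\le T$, then $T>T_{N_{uv}}$, since the cell is not late. This rearranges to $L_{uv}>T^{3\tau}$, so $Ta_i(uv)^3\le L_{uv}$. The right side of Lemma 11 is therefore at most
$$m_\xi:=\frac{C\kappa^2}d\sum_{(uv,i)\in\mathcal S_\xi}L_{uv}+\frac{Cn}{(N_*\xi)^2}.$$
On $\mathcal S_\xi$ we have $\xi L_{uv}\le N_{uv}x_u^2x_v^2x_i^2$. Thus $\sum_\xi\xi m_\xi\le C\kappa^2(1+\mathcal V)$.

**The weights.** The functions $a_i$ are determined by $Y$ and by the pairs $(N_z,j_z)$ for $z\in Y$. We weight this data by the following experiment.

1. Choose uniformly a possible part of the profile below $d^{1/4}/\xi$. Call $z$ *near* if $N_z\le d^{1/4}/\xi$, and *far* otherwise.
2. Put each near $z$ in $Y$ with probability $1/(2L_z^2)$.
3. Put each far $z$ in $Y$ with probability $1/(2n)$, and if so choose its scale uniformly.
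4. For each $z\in Y$, give the odd value $j_z$ the weight $1/(4j_z^2)$.

A far coordinate has $L_z>d^{1/4}$, so $\log n\le4\tau\log L_z$. Also $j_z^2\le L_zx_z^2/\xi$. The data of an admissible pair and a set $Y\subseteq Y_\xi$ therefore has negative log-weight at most
$$w_\xi+C\tau\sum_{z\in Y}\log(2L_z),\qquad w_\xi:=\frac{d^{-1/4}}\xi+3+\sum_zL_z^{-2}+\sum_{z\in Y_\xi}\log\frac{x_z^2}\xi.$$
There are $O(\log n)$ values of $\xi$. Summing geometric series gives
$$\sum_\xi\xi w_\xi\le C+C\sum_z\big(1/N_z+x_z^2\big)\le C.$$

Apply Lemma 3 with $\delta=\xi/3000$. These failure probabilities sum to less than $1/30$. Put $\Sigma(Y)=\sum_{\mathcal S_\xi[Y]}M_i(uv)\log(2L_{uv})$. Since $\log(1+L^{1/6})\ge\frac1{12}\log(2L)$, all admissible pairs, all $\xi$, and all $Y\subseteq Y_\xi$ satisfy
$$\frac\beta{12}\Sigma(Y)\le m_\xi+w_\xi+\log\frac{3000}\xi+C\tau\sum_{z\in Y}\log(2L_z).\tag{14}$$

**Passing to a core.** Let $K_1$ be a large constant multiple of $\tau/\beta$, and start from $Y=Y_\xi$. Repeatedly delete a coordinate for which the cells of $\mathcal S_\xi[Y]$ containing it have total mass less than $K_1$. This discards mass at most $K_1|Y_\xi|$. The final set satisfies $K_1\sum_{z\in Y}\log(2L_z)\le3\Sigma(Y)$, so the last term of (14) is at most half of the left side. Hence
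$$\operatorname{mass}(\mathcal S_\xi)\le K_1|Y_\xi|+\frac C\beta\Big(m_\xi+w_\xi+\log\frac{3000}\xi\Big).$$
Multiply by $\xi$ and sum, using $\sum_\xi\xi|Y_\xi|\le2\|x\|_2^2$. This proves (13), and with it (11) and Theorem 12. ∎

## 6 Selection-Free Sparsification

The norm bound forces Algorithm 2 to continue until the remaining degree is $\tau^{O(1)}$. From that point any decomposition of the remainder will do.

**Theorem 14 (Selection-free sparsification).** *Let $G$ be a connected simple $d$-regular bipartite graph with uniform mixing time $\tau$. For some $K=\tau^{O(1)}$, the edges of $G$ can be partitioned into perfect matchings $M_1,\dots,M_d$ such that*
$$\Big\|\sum_ic_i(A_{M_i}-A_G/d)\Big\|\le K\|c\|_2\qquad\text{for every }c\in\mathbb R^d.$$
*For every $\varepsilon>0$ and every $I\subseteq[d]$ with $|I|\ge4\tau^2K^2\varepsilon^{-2}$, the graph $\frac d{|I|}\sum_{i\in I}M_i$ is a $(1\pm\varepsilon)$-spectral sparsifier of $G$. A randomized algorithm finds such a partition with probability at least $9/10$, using an expected polynomial number of arithmetic operations.*

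*Proof.* By König's theorem, a $t$-regular bipartite graph $H$ has a partition into perfect matchings $F_1,\dots,F_t$. If $\bar c$ is the mean of $c_1,\dots,c_t$, then every such partition satisfies
$$\Big\|\sum_{i\le t}c_i(A_{F_i}-A_H/t)\Big\|\le\sum_{i\le t}|c_i-\bar c|\le\sqrt t\,\|c\|_2.\tag{15}$$
This proves the norm bound when $d<t_0$.

Otherwise, run Algorithm 2, and suppose that the conclusion of Theorem 12 holds with $K_0=C\kappa^3$. Taking $c$ to be the indicator of $\{1,\dots,t^*\}$ gives $\|P_{G_{t^*}}-P_G\|\le K_0/\sqrt{t^*}$. The algorithm stopped at $t^*$, so $t^*<\max\{t_0,K_0^6\}$. Replace the fractional matchings by any partition of $G_{t^*}$ into perfect matchings. By (15), the norm bound holds with $K=K_0+\max\{t_0,K_0^6\}^{1/2}=\tau^{O(1)}$.

Now let $|I|=k$ and $H=\frac dk\sum_{i\in I}M_i$. The weighted degrees of $H$ and $G$ agree, so $\|L_H-L_G\|=\|A_H-A_G\|\le dK/\sqrt k$. Both Laplacians annihilate $\mathbf 1$. By Lemma 2, $L_G\succeq\frac d{2\tau}I$ on $\mathbf 1^\perp$. The relative error is therefore at most $2\tau K/\sqrt k\le\varepsilon$.

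The algorithm uses only matrix arithmetic, sampling from explicit distributions, and bipartite matching. The event $\mathcal E$ in the proof of Theorem 4 can be tested, so we condition on it by repeating until it holds. ∎

**Optimality.** If $H$ is $d/k$ times the union of any $k$ disjoint perfect matchings of $G$, then each row of $A_H-A_G$ has norm $d\sqrt{1/k-1/d}$. A $(1\pm\varepsilon)$-sparsifier has $\|L_H-L_G\|\le2d\varepsilon$. Hence $k\ge(4\varepsilon^2+1/d)^{-1}$. For bounded $\tau$, the worst selection from our decomposition thus needs only a constant factor more matchings than the best selection from any decomposition.

**Non-bipartite graphs.** Let $F$ be a connected, non-bipartite, simple $d$-regular graph, and let $\tau$ be the mixing time of its bipartite double cover. Theorem 14 writes $A_F$ as a sum of $d$ permutation matrices $B_i$. Each $B_i+B_i^\top$ is a $2$-regular multigraph supported on $F$. Symmetrizing does not increase the norm, and $L_F\succeq\frac d{2\tau}I$ on $\mathbf 1^\perp$. So any $k\ge4\tau^2K^2\varepsilon^{-2}$ of these multigraphs, with weight $d/(2k)$, form a $(1\pm\varepsilon)$-sparsifier of $F$.
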